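# Sufficiently Convex Costs Exclude Shocks in Fully Actuated Bolza Problems

Claude

*Autonomous unpublished manuscript*

## Foreword

We study the Bolza problem for the system $x'=f(x)+Bu$ with a quadratic control cost. Caroff and Frankowska showed that, when the Jacobian of $f$ satisfies a symmetry condition, convexity assumptions on the costs exclude shocks of the Hamilton-Jacobi-Bellman equation. We remove the symmetry condition when $B$ is surjective. For every $C^2$ drift $f$, we give explicit pointwise lower bounds on the Hessians of the costs under which no shock occurs on any time interval, the value function is $C^2$, and every extremal is optimal. The cost functional need not be convex. In dimension $n\ge2$, the growth of these bounds is optimal, up to constants, over the drifts with a prescribed bound on the derivative of the curl. When $0<\operatorname{rank}B<n$, there is a drift for which no lower bounds on the Hessians suffice.

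## 1 Introduction

The object of this paper is the Hamilton-Jacobi equation

$$-\frac{\partial V}{\partial t}+H\Big(x,-\frac{\partial V}{\partial x}\Big)=0,\qquad V(T,\cdot)=\varphi\tag{1}$$

for the value function $V(t_0,x_0)$ of the Bolza problem

$$\text{minimize }\int_{t_0}^T\Big(l(x)+\frac12\langle Ru,u\rangle\Big)dt+\varphi(x(T)),\qquad x'=f(x)+Bu,\quad x(t_0)=x_0.\tag{2}$$

Throughout, $f:\mathbf R^n\to\mathbf R^n$ and $l,\varphi:\mathbf R^n\to\mathbf R$ are $C^2$, $B\in L(\mathbf R^m,\mathbf R^n)$, and $R$ is self-adjoint and positive definite. The initial time $t_0\le T$ is arbitrary. A control $u\in L^2$ is admissible if its trajectory exists on $[t_0,T]$. With $E=BR^{-1}B^\star$, the Hamiltonian is

$$H(x,p)=\langle p,f(x)\rangle+\tfrac12\langle Ep,p\rangle-l(x).$$

A *characteristic* on $[t_0,T]$ is a solution of

$$x'=f(x)+Ep,\qquad -p'=f'(x)^\star p-\nabla l(x),\qquad p(T)=-\nabla\varphi(x(T)).\tag{3}$$

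By the maximum principle, every optimal trajectory comes from a characteristic. A *shock* occurs when two different characteristics on $[t_0,T]$ have the same initial state. Shocks are linked to nonsmoothness of $V$, to nonuniqueness of optimal trajectories and to the blow-up of a matrix Riccati equation [6], [9].

Caroff and Frankowska [8, Theorem 4.1] excluded shocks on all time intervals for a class of nonlinear systems. Besides linear growth of $f$, coercivity of $\varphi$ and completeness of the Hamiltonian flow, they assume that $f'(x)E$ is self-adjoint. When $B$ is surjective, the change of variables $x\mapsto E^{-1/2}x$ gives $E=I$. Their assumption then says that $f$ is a gradient, and their remaining conditions read, for some constant $a$,

$$W''\ge a^2I,\qquad \varphi''-f'\ge-aI,\qquad\text{where } W=l+\tfrac12|f|^2.\tag{4}$$

(The matrix produced by their proof is $(f'f)'$. It is written in [8] as $(\frac12|f|^2)''$, with which it agrees when $f'$ is symmetric. We always read their hypotheses with $(f'f)'$.)

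The symmetry assumption serves to remove the term $\sum_kp_kf_k''(x)$, which is unbounded in $p$, from the Riccati equation. Later work deals with this term in three ways.

- *Convexity.* The fully convex case is classical [7]. Bansil and Mészáros [3] reach it by a canonical transformation. Their method needs the cost to be a convex functional of the trajectory. For $E=I$ this forces the curl of $f$ to be affine (Proposition 4.3).
- *Domination.* Wang and Yong [13] obtain positivity of the second variation from inequalities that involve the co-state. Bensoussan, Wong, Yam and Yuan [4] treat much more general mean field problems, under decay of the second derivatives of the drift and upper bounds on the Hessians of the costs.
- *Curvature.* Conjugate points are absent when the curvature of the Hamiltonian has a sign; see [1], and [2], [11] for magnetic flows on a fixed energy level. In our problem a nonconstant curl adds to the curvature a term linear in the velocity, so there is no sign on the whole phase space.

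We show that for surjective $B$ the symmetry assumption can be dropped, with no structure, smallness or decay of $f$ in its place. Let $E=I$ and set

$$S=\tfrac12(f'+f'^\star),\qquad G=\tfrac12(f'-f'^\star),\qquad g=\|G(0)\|,\qquad \|G'(x)\|=\max_{|\xi|=1}\|\partial_\xi G(x)\|,$$

$$\rho(r)=\max_{r\le|x|\le2r}\|G'(x)\|,\qquad \mu(r)=\int_0^r\rho(s)\,ds,\qquad \kappa(x)=c\,\mu(c|x|).$$

Here $c$ depends only on $n$ and is fixed in (10). Our conditions are that, for some $a\ge0$ and all $x\in\mathbf R^n$,

$$W''(x)-G(x)^\star G(x)\ \ge\ \big((a+\kappa(x))^2+g\,\kappa(x)\big)I,\tag{5}$$

$$\varphi''(x)-S(x)\ \ge\ (\kappa(x)-a)I.\tag{6}$$

For a gradient drift, $G=0$ and $\kappa=0$, and we recover (4). For any drift, (5) and (6) hold as soon as $l$ and $\varphi$ are convex enough. Theorem 4.1 states that they exclude shocks and give $V\in C^2$. It needs none of the growth, coercivity and completeness assumptions of [8], and no upper bound on $l''$ or $\varphi''$.

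The proof does not bound the co-state. The troublesome term is an integral with respect to arc length, so it can be controlled by the shape of the trajectory, whatever its speed. We show that characteristics are piecewise self-contracted. The theorem of Manselli and Pucci [12] and of Daniilidis, David, Durand-Cartagena and Lemenant [10] then bounds their length.

Section 2 reduces the absence of shocks to two properties of characteristics, and Section 3 proves them. Section 4 contains the main theorem, its sharpness, and the case of a nonsurjective $B$.

## 2 Second Variation and Shocks

The first result is a form of the classical method of characteristics (compare [6], [9]). We prove it because our characteristics may blow up in finite time. Along a characteristic, consider the linearized system

$$\xi'=f'(x)\xi+E\pi,\qquad -\pi'=f'(x)^\star\pi+\frac{\partial^2H}{\partial x^2}(x,p)\xi,\qquad \pi(T)=-\varphi''(x(T))\xi(T).\tag{7}$$

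**Proposition 2.1** *Assume that*

*A) along every characteristic on every interval $[t_0,T]$, a solution of (7) with $\xi(t_0)=0$ has $\xi(T)=0$;*

*B) for every $K>0$, the components $x(\cdot)$ of all characteristics with $T-t_0\le K$ and $|x(t_0)|\le K$ are uniformly bounded.*

*Then*

*a) $V$ is of class $C^2$ on $(-\infty,T]\times\mathbf R^n$ and solves (1);*

*b) for every $(t_0,x_0)$ there is exactly one characteristic on $[t_0,T]$ with $x(t_0)=x_0$, and it satisfies $p(t)=-\frac{\partial V}{\partial x}(t,x(t))$;*

*c) this $x(\cdot)$ is the unique optimal trajectory of (2), and the unique optimal control is given by the $C^1$ feedback $u=-R^{-1}B^\star\frac{\partial V}{\partial x}(t,x)$;*

*d) along every characteristic, $P(t)=-\frac{\partial^2V}{\partial x^2}(t,x(t))$ solves*

$$P'+f'(x)^\star P+Pf'(x)+PEP+\frac{\partial^2H}{\partial x^2}(x,p)=0,\qquad P(T)=-\varphi''(x(T)).$$

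**Proof** — Let $(x(\cdot;y),p(\cdot;y))$ be the solution of (3) with $x(T)=y$. Let $D$ be the set of pairs $(t,y)$, $t\le T$, for which it exists on $[t,T]$. This set is relatively open. By A), the map $\Psi(t,y)=(t,x(t;y))$ is a local $C^1$ diffeomorphism from $D$ to $(-\infty,T]\times\mathbf R^n$.

The map $\Psi$ is proper. Indeed, suppose that $\Psi(t_k,y_k)\to(t,x_0)$. By B), the functions $x(\cdot;y_k)$ are uniformly bounded on $[t_k,T]$. So are the $p(\cdot;y_k)$, which solve linear equations with bounded data. Along a subsequence, $y_k\to y$. By continuous dependence, the solution issued from $y$ obeys the same bounds on $(t,T]$ as long as it exists. Hence $(t,y)\in D$.

Thus $\Psi$ is a covering of a connected set. It has one sheet over $t=T$, so it is a diffeomorphism. Define a $C^1$ function $U$ by

$$U(t,x(t;y))=\varphi(y)+\int_t^T\Big(l(x)+\tfrac12\langle Ep,p\rangle\Big)ds.$$

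A derivative $(\xi,\pi)$ of $(x,p)$ with respect to $y$ solves (7) and satisfies $\langle p,\xi\rangle'=\langle\nabla l,\xi\rangle+\langle Ep,\pi\rangle$. Differentiating the definition of $U$ in $y$, and then in $t$, gives $U_x=-p$ and $U_t=H(x,p)$. These are $C^1$ functions of $(t,x)$, so $U$ is a $C^2$ solution of (1).

For any admissible pair $(x,u)$, put $w=u+R^{-1}B^\star U_x(t,x)$. Then

$$\frac{d}{dt}U(t,x(t))+l(x)+\tfrac12\langle Ru,u\rangle=\tfrac12\langle Rw,w\rangle .$$

So the cost is at least $U(t_0,x_0)$, with equality exactly when $w=0$ a.e. This proves $U=V$ and a)–c). Finally, the solutions of (7) satisfy $\pi=P\xi$, and their values $\xi(t)$ span $\mathbf R^n$. Differentiating this relation gives d). □

In the rest of this section $E=I$. Eliminating $p$ from (3) gives

$$x''=2G(x)x'+\nabla W(x),\qquad x'(T)=f(x(T))-\nabla\varphi(x(T)).\tag{8}$$

The least cost of following an arc $x\in H^1(t_0,T)$ is

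$$\mathcal A(x)=\int_{t_0}^T\Big(\tfrac12|x'-f(x)|^2+l(x)\Big)dt+\varphi(x(T)).$$

The Hessian of $\mathcal A$ at $x$, on variations $\xi\in H^1$ with $\xi(t_0)=0$, is

$$Q_x(\xi)=\int_{t_0}^T\Big(|\xi'-f'\xi|^2+l''(\xi,\xi)-\langle x'-f,f''(\xi,\xi)\rangle\Big)dt+\varphi''(\xi(T),\xi(T)).$$

**Lemma 2.2** *If $x$ is a characteristic and $(\xi,\pi)$ solves (7) with $\xi(t_0)=0$, then $Q_x(\xi)=0$. Moreover, for every arc $x$, every variation $\xi$ and every $a\in\mathbf R$,*

$$\begin{aligned}Q_x(\xi)=\int_{t_0}^T\Big(&|\xi'-G\xi-a\xi|^2+(W''-G^\star G-a^2I)(\xi,\xi)+2\langle(\partial_\xi G)x',\xi\rangle\Big)dt\\&+(\varphi''-S+aI)(\xi(T),\xi(T)).\end{aligned}\tag{9}$$

**Proof** — For a solution of (7), the integrand of $Q_x$ equals $\langle\pi,\xi\rangle'$. This gives the first claim.

In general the integrand is $|\xi'|^2-2\langle\xi',f'\xi\rangle+W''(\xi,\xi)-\langle x',f''(\xi,\xi)\rangle$. Write $f'=S+G$ and use the identities

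$$-2\langle\xi',S\xi\rangle=-\langle S\xi,\xi\rangle'+\langle f''(x',\xi),\xi\rangle,$$

$$\langle f''(x',\xi),\xi\rangle-\langle f''(\xi,\xi),x'\rangle=2\langle(\partial_\xi G)x',\xi\rangle,$$

$$|\xi'|^2-2\langle\xi',G\xi\rangle=|\xi'-G\xi-a\xi|^2-|G\xi|^2-a^2|\xi|^2+a(|\xi|^2)'.$$

Integration yields (9). □

## 3 Properties of Characteristics

In this section $E=I$, conditions (5) and (6) hold, and $x$ is a characteristic on $[t_0,T]$. We write $v=|x'|$, and $\Lambda(s,t)$ for the length of $x$ between the times $s$ and $t$. We set $\sigma=1/(8g)$, with $\sigma=\infty$ if $g=0$. Note that $\|G(x)\|\le g+\mu(|x|)$.

### 3.1 Length Estimates

We use the following known result. The curves in it, run backwards, are called self-contracted.

**Theorem 3.1** ([12], [10]) *There is a constant $C_n$, depending only on $n$, with the following property. If a continuous curve $y:[0,b]\to\mathbf R^n$ satisfies*

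$$|y(t_2)-y(t_1)|\le|y(t_3)-y(t_1)|\quad\text{whenever } t_1\le t_2\le t_3,$$

*then its length is at most $C_n$ times its diameter.*

The diameter of such a curve is at most $2|y(b)-y(0)|$. We fix

$$\gamma=2C_n\ge1,\qquad c=2^{12}\gamma^2,\tag{10}$$

with no attempt to optimize $c$. The proof of ii) below uses convexity in time of a squared distance, a familiar device for $x''=\nabla W(x)$ with $W$ convex; see [5, Proposition 3.14].

**Lemma 3.2** *There is $t_*\in[t_0,T]$ with the following properties.*

*i) The speed $v$ is nonincreasing on $[t_0,t_*]$ and nondecreasing on $[t_*,T]$.*

*ii) If $s,t$ lie on the same side of $t_*$ and $|t-s|\le2\sigma$, then $\Lambda(s,t)\le\gamma|x(t)-x(s)|$.*

*iii) If $s$ lies between $t_*$ and $t$, and $|x|\ge r/c$ between $s$ and $t$, then $v(t)\ge(a+c\mu(r))\Lambda(s,t)$.*

**Proof** — Since $G$ is skew-symmetric, (8) shows that $\frac12v^2-W(x)$ is constant. It also gives

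$$(\tfrac12v^2)'=\langle\nabla W+Gx',x'\rangle,\qquad(\tfrac12v^2)''=(W''-G^\star G)(x',x')+|\nabla W+Gx'|^2 .$$

So $v^2$ is convex, and i) holds when $t_*$ is a minimum point of $v$. Where $v>0$ we have $|v'|\le|\nabla W+Gx'|$, and therefore

$$v''\ge(a+\kappa(x))^2v.$$

Reversing time replaces $G$ by $-G$ and leaves (5) unchanged. It is thus enough to prove ii) and iii) for $t_*\le s\le t$.

For iii), put $M=a+c\mu(r)$. We may assume $v(t)>0$. Moving $s$ to the last zero of $v$ if necessary, we may also assume $v>0$ on $(s,t]$. On this interval $v''\ge M^2v$ and $v'\ge0$, so $v'\ge M^2\Lambda(s,\cdot)$. Hence $v^2-M^2\Lambda(s,\cdot)^2$ is nondecreasing, which gives iii).

For ii), fix $s\ge t_*$ and let $t\in[s,s+2\sigma]$, $t\le T$. Write $x=x(t)$, $h=x(t)-x(s)$ and $\mu=\mu(|x|)$. By i) and conservation of energy, $W(x)\ge W(x-h)$. Taylor's formula and (5) then give

$$\langle\nabla W(x),h\rangle\ge|h|^2\int_0^1(1-\theta)\,\kappa(x-\theta h)^2\,d\theta .$$

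Consider the set of $\theta\in[0,1]$ with $|x-\theta h|<|x|/c$. If it is nonempty, then $|h|\ge(1-1/c)|x|$, so its measure is at most $2/(c-1)\le1/4$. Outside this set, $\kappa(x-\theta h)\ge c\mu$. Therefore

$$\langle\nabla W(x),h\rangle\ge\tfrac14c^2\mu^2|h|^2\ge2\mu^2|h|^2 .$$

Since $|h|\le(t-s)v(t)$, we also have

$$2|\langle Gx',h\rangle|\le2gv|h|+2\mu v|h|\le\tfrac12v^2+\big(\tfrac12v^2+2\mu^2|h|^2\big).$$

It follows that $(\frac12|h|^2)''=v^2+2\langle Gx',h\rangle+\langle\nabla W,h\rangle\ge0$. The function $|h|^2$ and its derivative vanish at $t=s$, so $|h|$ is nondecreasing. As $s$ was arbitrary, Theorem 3.1 applies on every subinterval of $[t_*,T]$ of length at most $2\sigma$. □

### 3.2 Positivity of the Second Variation

The next result is the key estimate. It is uniform in the speed and in the length of the time interval.

**Theorem 3.3** *For every $\xi\in H^1(t_0,T;\mathbf R^n)$ with $\xi(t_0)=0$,*

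$$Q_x(\xi)\ge\frac12\int_{t_0}^T|\xi'-G(x)\xi-a\xi|^2dt .$$

**Proof** — Put $\eta=|\xi|$ and $\omega=|\xi'-G\xi-a\xi|$. Then $|\eta'|\le a\eta+\omega$ a.e. By (9), (5) and (6), it is enough to prove

$$2\int_{t_0}^T\|G'(x)\|\,v\eta^2\,dt\le\int_{t_0}^T\Big(\tfrac12\omega^2+\big(\kappa^2+(a+g)\kappa\big)\eta^2\Big)dt+\kappa(x(T))\eta(T)^2.\tag{11}$$

For $r>0$ define

$$A_r=\{t:|x(t)|\ge r/c\},\qquad Z_r=\{t:v(t)>0,\ 4\gamma v(t)\ge c\,r\mu(r)\},$$

and the following measure on $[t_0,T]$, where $\delta_T$ is the Dirac mass at $T$:

$$\nu_r=\mathbf 1_{A_r}\big(96g\eta^2+6|(\eta^2)'|\big)dt+\mathbf 1_{Z_r}\frac{12\gamma r}{c}\,\frac{\omega^2}{v}\,dt+\mathbf 1_{A_r}(T)\,\eta(T)^2\delta_T .$$

*Step 1.* We claim that

$$|x(s)|\ge r\quad\Longrightarrow\quad\eta(s)^2\le\nu_r\big(\{t:|t-s|\le\sigma\}\big).\tag{12}$$

Let $J^+$ and $J^-$ be the parts of $[s,s+\sigma]$ and $[s-\sigma,s]$ lying in $[t_0,T]$.

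Suppose that $J^+\subset A_r$. For $t\in J^+$ we have $\eta(s)^2\le\eta(t)^2+\int_{J^+}|(\eta^2)'|$. If $T\in J^+$, take $t=T$. Otherwise $J^+$ has length $\sigma=1/(8g)$, and we average over $t$. In both cases (12) follows. If $J^-\subset A_r$, the same argument applies, using $\eta(t_0)=0$.

Suppose now that neither inclusion holds. Let $t_1<t_2$ be the infimum and supremum of $J^-\setminus A_r$, and let $s_1=\min(s,t_*)$. We first check that

$$t_2<s_1\quad\text{and}\quad|x(s_1)|\ge r/(2\gamma).\tag{13}$$

This is clear if $s\le t_*$, so let $s>t_*$. There is $t''\in J^+$ with $|x(t'')|<r/(2\gamma)$. If some $t'\in J^-\cap[t_*,s]$ also had $|x(t')|<r/(2\gamma)$, then Lemma 3.2 ii) would give $\Lambda(t',t'')<r$. But the arc passes through $x(s)$, so $\Lambda(t',t'')>2(r-r/(2\gamma))\ge r$. Hence $|x|\ge r/(2\gamma)$ on $J^-\cap[t_*,s]$. Since $|x(t_2)|\le r/c$, this proves (13).

Thus $[t_1,s_1]\subset[t_0,t_*]$ and $[t_2,s_1]\subset A_r$. By Lemma 3.2 ii) and (13),

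$$\Lambda(t_1,t_2)\le\frac{2\gamma r}{c},\qquad\Lambda(t_2,s_1)\ge\frac r{2\gamma}-\frac rc\ge\frac r{4\gamma}.$$

By Lemma 3.2 i) and iii), on $[t_1,t_2]$ we have

$$v\ge v(t_2)>0,\qquad v(t_2)\ge\frac{r}{4\gamma}\max\Big(\frac1\sigma,\ a+c\mu(r)\Big).$$

Consequently $[t_1,t_2]\subset Z_r$. Since $t_2-t_1\le\Lambda(t_1,t_2)/v(t_2)$ and $8\gamma^2/c\le\frac12$, we also get

$$t_2-t_1\le\sigma/2,\qquad a(t_2-t_1)\le1/2.$$

Gronwall's lemma gives $\eta(t_2)\le e^{1/2}\big(\eta(t_1)+\int_{t_1}^{t_2}\omega\big)$. By the Cauchy-Schwarz inequality with weight $v$,

$$\eta(t_2)^2\le6\eta(t_1)^2+\frac{12\gamma r}{c}\int_{t_1}^{t_2}\frac{\omega^2}{v}\,dt .$$

Therefore, for every $t\in J^-\setminus(t_1,t_2)$,

$$\eta(s)^2\le6\eta(t)^2+6\int_{J^-\setminus[t_1,t_2]}|(\eta^2)'|+\frac{12\gamma r}{c}\int_{t_1}^{t_2}\frac{\omega^2}{v}.$$

The set $J^-\setminus[t_1,t_2]$ is contained in $A_r$. If $t_0\in J^-$, take $t=t_0$. Otherwise this set has measure at least $\sigma/2=1/(16g)$, and we average over it. This proves (12).

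*Step 2.* Consider a time interval of length at most $2\sigma$ on one side of $t_*$. Apply Lemma 3.2 ii) to the first and last times in it at which $|x|\le2r$. We find that the part of the arc lying in $\{|x|\le2r\}$ has length at most $4\gamma r$. There are two sides, so (12) and Fubini's theorem give

$$\int_{\{r\le|x(s)|\le2r\}}v\eta^2\,ds\le8\gamma r\,\nu_r([t_0,T]).$$

For $x\ne0$, the definition of $\rho$ gives $\|G'(x)\|\le2\int_{|x|/2}^{|x|}\rho(r)\,dr/r$. The times at which $x=0$ and $v>0$ are isolated. Hence

$$2\int_{t_0}^T\|G'(x)\|\,v\eta^2\,dt\le32\gamma\int_0^\infty\rho(r)\,\nu_r([t_0,T])\,dr.\tag{14}$$

*Step 3.* For each $t$,

$$\int_0^\infty\rho(r)\mathbf 1_{A_r}(t)\,dr=\frac{\kappa(x(t))}{c},\qquad\int_0^\infty r\rho(r)\mathbf 1_{Z_r}(t)\,dr\le\frac{4\gamma v(t)}{c}.$$

The inequality holds because $r\mu(r)$ is nondecreasing and $r\rho\le(r\mu)'$. Since $|(\eta^2)'|\le2a\eta^2+2\eta\omega$, the right side of (14) is at most

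$$\frac{32\gamma}{c}\int_{t_0}^T\kappa\big(96g\eta^2+12a\eta^2+12\eta\omega\big)dt+\frac{1536\gamma^3}{c^2}\int_{t_0}^T\omega^2dt+\frac{32\gamma}{c}\kappa(x(T))\eta(T)^2 .$$

By (10), this is at most

$$\int_{t_0}^T\Big((a+g)\kappa\eta^2+\kappa\eta\omega+\tfrac14\omega^2\Big)dt+\kappa(x(T))\eta(T)^2 .$$

Since $\kappa\eta\omega\le\kappa^2\eta^2+\frac14\omega^2$, we obtain (11). □

### 3.3 A Priori Bounds

**Lemma 3.4** *The characteristics have property B) of Proposition 2.1.*

**Proof** — Let $r(t)=|x(t)|$, $\mu=\mu(r)$ and $C=|\nabla W(0)|+|f(0)-\nabla\varphi(0)|$. For $\theta\in[0,1]$ we have $\|G(x)-G(\theta x)\|\le\mu$, and so

$$|G(\theta x)x|^2\ge|G(x)x|^2-2(g+\mu)\mu r^2 .$$

Also $\kappa(\theta x)\ge c\mu$ for $\theta\ge1/c$, which gives $\int_0^1(\kappa^2+g\kappa)(\theta x)\,d\theta\ge2(g+\mu)\mu$. Integrating (5) along the segment from $0$ to $x$, we obtain

$$\langle\nabla W(x),x\rangle\ge|G(x)x|^2+a^2r^2-Cr.$$

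Where $r>0$, equation (8) yields

$$rr''=|x'-Gx|^2-r'^2-|Gx|^2+\langle\nabla W,x\rangle .$$

Since $|r'|\le|x'-Gx|$, it follows that

$$r''\ge a^2r-C\quad\text{on }\{r>0\}.\tag{15}$$

Suppose that $r(T)>0$. Integrating (6) along the segment from $0$ to $x(T)$ and using (8), we get $r'(T)\le ar(T)+C$. Let $(t_1,T]$ be the largest subinterval of $(t_0,T]$ on which $r>0$. Then $r(t_1)\le K$. By (15), $(e^{at}(r'-ar))'\ge-Ce^{at}$ on this interval. Integrating backwards from $T$ gives

$$r'-ar\le C(1+K)e^{aK}\quad\text{on }(t_1,T].$$

Gronwall's lemma now bounds $r(T)$ in terms of $K$, $a$ and $C$. Finally, $r''\ge-C$ on each component of $\{r>0\}$. Hence $r\le\max(K,r(T))+CK^2$ on $[t_0,T]$. □

## 4 Applications to the Bolza Problem

### 4.1 Fully Actuated Systems

**Theorem 4.1** *Let $f,l,\varphi\in C^2$, let $B$ be surjective, and choose linear coordinates in which $BR^{-1}B^\star=I$. Assume that (5) and (6) hold for some $a\ge0$. Then there is no shock on any interval $[t_0,T]$, and the conclusions a)–d) of Proposition 2.1 hold. In particular, $V\in C^2$, the optimal control is unique for every initial condition, and the maximum principle is sufficient for optimality.*

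**Corollary 4.2** *Let $B$ be surjective and $f\in C^2$. There is a continuous function $\lambda:\mathbf R^n\to\mathbf R$ such that a)–d) hold for all $C^2$ costs with $l''\ge\lambda I$ and $\varphi''\ge\lambda I$.*

*Suppose moreover that $\|f''(x)\|\le C(1+|x|)^{d-2}$. If $d<1$, then $\lambda$ can be taken constant. If $d>1$, it suffices that, for a large enough constant $C'$,*

$$l''(x)\ge C'(1+|x|)^{2d-2}I,\qquad\varphi''(x)\ge C'(1+|x|)^{d-1}I.$$

**Proof of Theorem 4.1** — Let $(\xi,\pi)$ solve (7) with $\xi(t_0)=0$. By Lemma 2.2, $Q_x(\xi)=0$. Theorem 3.3 then gives $\xi'=(G+aI)\xi$, so $\xi\equiv0$. This is property A). Property B) is Lemma 3.4, and Proposition 2.1 applies. □

**Proof of Corollary 4.2** — We may assume $E=I$. Conditions (5) and (6) hold with $a=0$ as soon as

$$l''\ge\Big(\big\|(\tfrac12|f|^2)''\big\|+\|G\|^2+\kappa^2+g\kappa\Big)I,\qquad\varphi''\ge(\|S\|+\kappa)I.$$

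If $d<1$, then $f'$, $|f|\,\|f''\|$ and $\mu$ are bounded. If $d>1$, then $\|f'\|$ and $\kappa$ are $O((1+|x|)^{d-1})$, and $|f|$ is $O((1+|x|)^d)$. □

Theorem 4.1 cannot be explained by convexity of the cost as a functional of the trajectory.

**Proposition 4.3** *Let $E=I$ and $t_0<T$. If $\mathcal A$ is convex on the arcs with $x(t_0)=x_0$, then $G$ is affine.*

**Proof** — Fix $e\in\mathbf R^n$ and a closed $C^1$ curve $\Gamma$. On the first half of $[t_0,T]$, let $x_N$ follow a fixed path from $x_0$ to a point of $\Gamma$. On the second half, let it run $N$ times around $\Gamma$. Take a fixed variation $\xi$ equal to $e$ on the second half. Then

$$0\le Q_{x_N}(\xi)=-N\oint_\Gamma\langle f''(e,e),dx\rangle+O(1).$$

Both orientations of $\Gamma$ are allowed, so the circulation vanishes. Thus $f''(e,e)$ is a gradient, and $\partial_e^2G=0$ in the sense of distributions. Since $e$ is arbitrary, $G$ is affine. □

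For example, let $B=R=I$ and let $f$ be any compactly supported $C^2$ field that is not a gradient. Then $\mathcal A$ is not convex for any choice of $l$ and $\varphi$. A transformation $p\mapsto p-\nabla\psi(x)$, as in [3], changes $\mathcal A$ only by a constant and cannot help. Yet by Corollary 4.2 there is no shock when $l=\varphi=\lambda|x|^2/2$ and $\lambda$ is large.

### 4.2 Sharpness of the Convexity Conditions

In this subsection $B=R=I$.

The coefficient $1$ of $G^\star G$ in (5) cannot be lowered, even for constant $G$. Suppose that $\nabla W(\bar x)=0$, $\nabla\varphi(\bar x)=f(\bar x)$ and $W''(\bar x)=M^2I$, with $0\le M<\|G(\bar x)\|$. Then $x\equiv\bar x$ solves (8). Take a unit vector $e$ with $|Ge|=\|G\|$, and a scalar function $\eta$ vanishing at both ends. By (9), the variation $\xi=\eta(t)\exp(tG)e$ has

$$Q_x(\xi)=\int_{t_0}^T\big(\eta'^2-(\|G\|^2-M^2)\eta^2\big)dt .$$

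On a long interval this is negative for a suitable $\eta$, so the characteristic is not optimal.

We now show that $\kappa$ has the right order of growth in both (5) and (6). Let $\alpha\ge0$ and $\beta$ be continuous nondecreasing functions on $[0,\infty)$. We say that $(\alpha,\beta)$ *excludes shocks for $f$* if no shock occurs on any interval, for all $C^2$ costs satisfying

$$W''(x)-G(x)^\star G(x)\ge\alpha(|x|)^2I,\qquad\varphi''(x)-S(x)\ge\beta(|x|)I.\tag{16}$$

By Theorem 4.1, if $g=0$ and $\mu\le\mu_0$ with $\mu_0$ continuous and nondecreasing, then $\alpha(r)=\beta(r)=c\mu_0(cr)$ excludes shocks.

**Theorem 4.4** *Let $n\ge2$. There is an absolute constant $\varepsilon>0$ with the following property. Let $\rho_0:[0,\infty)\to[0,\infty)$ be continuous and $\mu_0(r)=\int_0^r\rho_0$. Then there is a $C^2$ drift $f$, with $g=0$ and $\mu\le\mu_0$, such that every pair $(\alpha,\beta)$ excluding shocks for $f$ satisfies*

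$$\alpha(r)\ge\varepsilon\mu_0(r/24),\qquad\beta(r)\ge\varepsilon\mu_0(r/4)-C\qquad\text{for all } r>0,$$

*with $C$ independent of $r$.*

**Corollary 4.5** *Let $n\ge2$. Some pair of constants $(\alpha,\beta)$ excludes shocks for all $C^2$ drifts with $g=0$ and $\mu\le\mu_0$ if and only if $\int_0^\infty\rho_0<\infty$.*

The corollary follows at once from Theorems 4.1 and 4.4. Both statements concern classes of drifts; we do not claim that (5) and (6) are necessary for each individual $f$.

**Proof of Theorem 4.4** — We begin with two observations.

First, let $q(x)$ be a positive definite quadratic form in $x-\bar x$, and let $\Theta$ be a continuous function. There is a convex $C^2$ function $Z\ge0$ such that

$$Z=0\ \text{ on }\{q\le\tfrac12\},\qquad Z\ge\Theta\ \text{ and }\ Z''\ge\Theta I\ \text{ on }\{q\ge1\}.\tag{17}$$

Indeed, take $Z=\zeta(q)$ with $\zeta$ convex, zero on $(-\infty,\frac12]$, and with $\zeta,\zeta'$ large enough on $[1,\infty)$. With $q=|x|^2$, adding a multiple of $|x|^2$ gives a radial function, zero at the origin, whose Hessian exceeds any given continuous lower bound.

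Second, suppose that $W-|f|^2$ and $\varphi$ are bounded below. The integrand of $\mathcal A$ is at least $\frac14|x'|^2+W-|f|^2$, so a minimizer exists by the direct method, and it is a characteristic. If some characteristic has $Q_x(\xi)<0$, it is not a minimizer, and so a shock occurs.

*The drift.* Fix a smooth $\chi\ge0$ with integral $1$ and support in $[\frac14,\frac12]$. Let $e_1,\dots,e_n$ be the standard basis and set

$$h(r)=3\varepsilon\int\chi(s)\rho_0(sr)\,ds,\qquad f(x)=\tfrac12x_1^2\,h(|x|)\,e_2 .$$

The function $h$ is smooth for $r>0$. Differentiating after the change of variable $s\mapsto s/r$ gives

$$h+r|h'|+r^2|h''|\le C_1\varepsilon\int_{1/4}^{1/2}\rho_0(sr)\,ds,$$

and shows that $rh'$ and $r^2h''$ tend to $0$ as $r\to0$. Hence $f\in C^2$ and $\rho(r)\le C_2\varepsilon\int_{1/4}^1\rho_0(sr)\,ds$, with absolute constants $C_1,C_2$. Integrating, $\mu\le3C_2\varepsilon\mu_0$. We choose $\varepsilon=1/(3C_2)$. Moreover,

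$$\int_0^rh\ge6\varepsilon\mu_0(r/4).\tag{18}$$

On the axis $\mathbf Re_2$ we have $f=0$ and $f'=0$; in particular $g=0$. For an arc $x=s(t)e_2$ and a variation $\xi=\eta(t)e_1$, writing $W_{11}=\partial_1^2W$ and $\varphi_{11}=\partial_1^2\varphi$,

$$Q_x(\xi)=\int_{t_0}^T\big(\eta'^2+W_{11}\eta^2-h(|s|)s'\eta^2\big)dt+\varphi_{11}\,\eta(T)^2.\tag{19}$$

Let $(\alpha,\beta)$ exclude shocks, and fix $r>0$. Below we prescribe $W$, and hence $l=W-\frac12|f|^2$. Time may be translated freely.

*The bound on $\alpha$.* Let $M>\alpha(3r)$ and

$$q(x)=\frac{x_2^2}{9r^2}+\frac{|x-x_2e_2|^2}{\delta^2}.$$

Choose $\delta\le3r$ so small that $\|G\|^2\le M^2-\alpha(3r)^2$ on $\{q\le1\}$. Let $W=\frac12M^2|x|^2+Z$, with $Z$ as in (17) for $\Theta=\alpha(|x|)^2+\|G\|^2+|f|^2$. Then the first condition in (16) holds, and $W-|f|^2$ is bounded below.

The arc $x(t)=r\sinh(Mt)\,e_2$, $|t|\le1/M$, stays in $\{q<\frac12\}$ and solves the differential equation in (8). Choose a strongly convex $\varphi$ satisfying (16), and add a linear function to it so that the terminal condition in (8) holds.

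Take $\eta=1-M|t|$. For $|t|\le1/(2M)$ we have $\eta\ge\frac12$, and $s(t)$ covers $[-r/2,r/2]$. By (18) and (19),

$$0\le Q_x(\xi)\le3M-\frac12\int_0^{r/2}h\le3M-3\varepsilon\mu_0(r/8).$$

Letting $M$ decrease to $\alpha(3r)$, we get $\alpha(3r)\ge\varepsilon\mu_0(r/8)$.

*The bound on $\beta$.* Fix, independently of $r$, a radial $W_0\ge0$ satisfying the first condition in (16), with $W_0-|f|^2$ bounded below. For $N>0$ put $W=W_0+N\max(x_2,0)^3$. Let $s$ solve

$$s'=(1+2W(se_2))^{1/2},\qquad s(t_0)=-1,$$

up to the time $T$ at which $s=r$. Then $x=se_2$ solves the differential equation in (8).

Let $q=|x-re_2|^2/\delta^2$, with $\delta$ so small that $\|S(x)\|+\beta(|x|)\le\beta(r)+1$ on $\{q\le1\}$. Take

$$\varphi=\tfrac12(\beta(r)+1)|x|^2+Z+\text{a linear function}.$$

Here $Z$ is as in (17), with $\Theta$ so large that (16) holds and $\varphi$ grows at least quadratically. The linear function is chosen to give the terminal condition in (8).

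Take $\eta=\min(1,1+s)$ in (19). The part of the arc with $s\le0$ contributes a number $C_0$ independent of $r$ and $N$. The time spent in $0\le s\le r$ is at most $\int_0^r(1+2Ns^3)^{-1/2}ds$, which tends to $0$ as $N\to\infty$. Also $W_{11}$ does not depend on $N$. Passing to the limit in $Q_x(\xi)\ge0$ gives

$$0\le C_0-\int_0^rh+\beta(r)+1 .$$

Together with (18), this completes the proof. □

### 4.3 Underactuated Systems

The first statement of Corollary 4.2 fails for every nonzero $B$ that is not surjective.

**Proposition 4.6** *Let $0<\operatorname{rank}B<n$. There is a smooth bounded drift $f$, with bounded derivatives, such that the following holds. For every continuous $\lambda:\mathbf R^n\to\mathbf R$ and every $t_0<T$, some $C^2$ costs with $l''\ge\lambda I$ and $\varphi''\ge\lambda I$ produce a shock on $[t_0,T]$.*

**Proof** — Take unit vectors $b\in\operatorname{Im}B$ and $e\perp\operatorname{Im}B$, and set $f(x)=(1-\cos\langle b,x\rangle)e$. Let $l$ be radial with $l''\ge\max(\lambda,1)I$, and let $\varphi=l-N\langle e,\cdot\rangle$. Then $x\equiv0$, $p\equiv Ne$ is a characteristic, with control $u\equiv0$.

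Choose $u_0$ with $Bu_0=b$. The constant control $\delta u_0$, applied from $x_0=0$, gives $\langle b,x(t)\rangle=\delta(t-t_0)$ and

$$\langle e,x(T)\rangle=\tfrac16\delta^2(T-t_0)^3+O(\delta^4).$$

Its cost minus that of $u\equiv0$ is at most $\delta^2\big(C-\frac16N(T-t_0)^3\big)+o(\delta^2)$, with $C$ independent of $N$. So $u\equiv0$ is not optimal when $N$ is large. An optimal control exists, because $f$ is bounded and $l,\varphi$ are bounded below. By the maximum principle it yields a second characteristic issued from $0$. □

Some structure is therefore needed. To cover also the nonsurjective case of [8, Theorem 4.1], we record a simpler result, which does rest on convexity. Assume that $f'(x)$ maps $\operatorname{Im}B$ into itself for all $x$. In suitable linear coordinates $x=(y,z)$ we then have

$$E=\operatorname{diag}(I,0),\qquad f=(f_1(y,z),f_2(z)).$$

Let $S$ and $G$ now be the symmetric and skew-symmetric parts of $\partial_yf_1$, and let $W=l+\frac12|f_1|^2$.

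**Proposition 4.7** *In this setting, assume that the solutions of $z'=f_2(z)$ exist for all positive times and that $G$ does not depend on $y$. If, for some $a\ge0$,*

$$W_{yy}-G^\star G+(\partial_zS)f_2\ge a^2I,\qquad\varphi_{yy}-S\ge-aI,$$

*then a)–d) of Proposition 2.1 hold.*

**Proof** — The component $z(\cdot)$ is determined by the initial condition. The cost is therefore a functional $\mathcal A(y)$ of the arc $y(\cdot)$, and characteristics give critical points of it. The computation of Lemma 2.2 applies to its Hessian $Q_y$, with two changes. The term containing $\partial_\xi G$ vanishes, and differentiating $S$ along the arc adds the term $(\partial_zS)f_2$. Hence, along every arc,

$$Q_y(\xi)\ge\int_{t_0}^T|\xi'-G(z(t))\xi-a\xi|^2dt\ge\delta\|\xi'\|_{L^2}^2 .$$

The last inequality follows from Gronwall's lemma, with $\delta>0$ uniform for bounded $(t_0,x_0)$.

A solution of (7) with $\xi(t_0)=0$ has zero $z$-component and satisfies $Q_y(\xi)=0$, as in Lemma 2.2. This gives A). For B), let $\bar y$ be the constant arc $y(t_0)$, and let $\xi=y-\bar y$. Since $y$ is critical,

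$$\delta\|\xi'\|_{L^2}^2\le(\mathcal A'(y)-\mathcal A'(\bar y))\xi=-\mathcal A'(\bar y)\xi\le C\|\xi'\|_{L^2},$$

with $C$ uniform for bounded $(t_0,x_0)$. So $y$ is uniformly bounded, and Proposition 2.1 applies. □

If $f'(x)E$ is self-adjoint, as assumed in [8], then $f'(x)$ preserves $\operatorname{Im}B$ and $G=0$. The matrices $El''+(f'f)'$ and $f'-E\varphi''$ of [8] restrict on $\operatorname{Im}B$ to $W_{yy}+(\partial_zS)f_2$ and $S-\varphi_{yy}$. The inequalities assumed there bound the eigenvalues of these restrictions from below by $a^2$ and from above by $|a|$, respectively. Thus Theorem 4.1 contains the theorem of [8] for surjective $B$, and Proposition 4.7 contains the remaining case.

## References

[1] AGRACHEV A.A. & CHITTARO F.C. (2009) *Smooth optimal synthesis for infinite horizon variational problems*, ESAIM Control Optim. Calc. Var., 15, 173-188

[2] ASSENZA V., MARSHALL REBER J. & TEREK I. (2024) *Magnetic flatness and E. Hopf's theorem for magnetic systems*, arXiv:2404.17726

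[3] BANSIL M. & MÉSZÁROS A.R. (2024) *On classical solutions and canonical transformations for Hamilton-Jacobi-Bellman equations*, arXiv:2403.05412

[4] BENSOUSSAN A., WONG T.K., YAM S.C.P. & YUAN H. (2023) *A theory of first order mean field type control problems and their equations*, arXiv:2305.11848

[5] BOULMEZAOUD T.Z., CIEUTAT P. & DANIILIDIS A. (2017) *Gradient flows, second order gradient systems and convexity*, arXiv:1710.07858

[6] BYRNES Ch. & FRANKOWSKA H. (1992) *Unicité des solutions optimales et absence de chocs pour les équations d'Hamilton-Jacobi-Bellman et de Riccati*, C. R. Acad. Sci. Paris, Série I, 315, 427-431

[7] CANNARSA P. & SINESTRARI C. (2004) SEMICONCAVE FUNCTIONS, HAMILTON-JACOBI EQUATIONS, AND OPTIMAL CONTROL, Birkhäuser, Boston

[8] CAROFF N. & FRANKOWSKA H. (1993) *Optimality and characteristics of Hamilton-Jacobi-Bellman equations*, IIASA Working Paper WP-93-53

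[9] CAROFF N. & FRANKOWSKA H. (1996) *Conjugate points and shocks in nonlinear optimal control*, Trans. Amer. Math. Soc., 348, 3133-3153

[10] DANIILIDIS A., DAVID G., DURAND-CARTAGENA E. & LEMENANT A. (2015) *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal., 25, 1211-1239

[11] HASSELBLATT B. & WANG J. (2026) *Surfaces with nonpositive magnetic curvature*, arXiv:2608.13534

[12] MANSELLI P. & PUCCI C. (1991) *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata, 38, 211-227

[13] WANG Y. & YONG J. (2013) *A deterministic affine-quadratic optimal control problem*, arXiv:1305.3559
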